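# The Exact Regret of Preference-Directed Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In *preference-directed multi-objective bandits* (PDMOB), a cone with $M$ preference directions orders vector rewards, and the learner pays for playing dominated actions. Ma et al. (2026) bounded the expected plays of an action with gap $\Delta_a$ by $\mathcal O(M\log T/\Delta_a^2)$. They asked for a geometric replacement of $M$ with matching lower bounds. We determine the optimal coefficient of $\log T$ exactly, for both indicator and gap-weighted regret, every polyhedral cone, and all bounded reward laws that satisfy their separability assumption. This coefficient is the cost of certifying the cheapest single optimal action. We propose the *preference-directed certification* (PrefCert) algorithm, which attains it. PrefCert also has finite-time bounds that improve the order of those of Ma et al. and of Guan and Xu (2026). Finally, when a bound may depend only on the cone and the gaps, the correct replacement for $M$ is $\omega^2\le1$, where $\omega$ is the inradius of the cone.

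## 1 Introduction

Choosing among trained models involves several capabilities at once, and users can often say which trade-offs they accept without fixing a utility function. Ma et al. (2026) model this task as a bandit problem in which a polyhedral cone orders the mean reward vectors. Their PrefUCB algorithm has indicator regret $\mathcal O(\sum_a M\log T/\Delta_a^2)$, where the sum is over dominated actions.

Two improvements follow from existing work. A single-objective algorithm run on one fixed direction removes the factor $M$, an idea used by Xu and Klabjan (2023). For the standard Pareto order, Guan and Xu (2026) obtain gap-weighted regret $\mathcal O(K\log T/g^\dagger)$ with $K$ actions, where $g^\dagger$ is the largest lead of an action on one objective. Their lower bound concerns instances whose objectives are copies of each other. Neither result identifies the regret of a general instance, and both can exceed it by an arbitrarily large factor.

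In this paper, we identify that regret. The learner needs only one optimal action $p$, but it must rule out that any other action dominates $p$. Doing so is free for optimal competitors and costly for dominated ones. The cheapest $p$ need not maximize any objective or any linear scalarization. Our contributions are as follows:

- We prove an instance-wise lower bound and give an algorithm that attains it, **including the leading constant** (Theorem 1).
- We prove two finite-time bounds for the same algorithm, neither depending on $M$ (Theorem 2). The first needs no separability assumption. The second has a leading term determined by distances to translates of the cone.
- We show that the optimal factor in gap-based bounds is of order $\omega^2$ for every cone, and that the minimax gap-weighted regret is $\Theta(\omega\sqrt{KT})$ (Theorem 3).

## 2 Problem Formulation

This section defines the margins induced by the cone, introduces the regret and its complexity measures, and explains the difficulties in attaining them.

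### 2.1 Preference Cone and Margins

There are $K\ge2$ actions. Action $a$ has an unknown reward law $\nu_a$ on $[0,1]^d$ with mean $r(a)$. Coordinates may be dependent. A known matrix $W\in\mathbb R^{M\times d}$ has rows $w_k$, scaled so that $\|w_k\|_1=1$, which is the normalization of Ma et al. The preference cone and its dual are
$$C=\{x:Wx\ge0\},\qquad C^*=\{W^\top\alpha:\alpha\ge0\}.$$
Action $a$ *dominates* $p$ if $r(a)\in r(p)+C$. The set $P^*$ of *optimal* (Pareto $C$-optimal) actions consists of those dominated by no other action.

**Definition 1 (Margins).** Let $U=\{u\in C^*:\|u\|_1=1\}$ and $\psi(z)=\max_{u\in U}u^\top z$. Define
$$\Gamma(a,p)=\psi\big(r(p)-r(a)\big),\qquad g_a=\min_{b\ne a}\Gamma(b,a),\qquad \Delta_a=\max\{0,-g_a\},$$
and let $\gamma=\max_a g_a$ and $\varepsilon=\min_a|g_a|$.

All margins lie in $[-1,1]$. When positive, $\Gamma(a,p)$ is the $\ell_\infty$ distance from $r(a)$ to $r(p)+C$.

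**Assumption 1 (Strict Separability; Ma et al., 2026).** For each $a\notin P^*$ there is $p\in P^*$ such that every entry of $W(r(p)-r(a))$ is positive.

We call such instances *separable*. Lemma 1 shows that $P^*=\{p:g_p>0\}$, that separability is equivalent to $\varepsilon>0$, and that $\Delta_a$ is then the preference gap of Ma et al.

### 2.2 Regret and Instance Complexity

The horizon $T\ge\max\{K,3\}$ is known. In each round the learner plays an action and observes an independent draw from its law. Let $N_a$ count the plays of $a$.

**Definition 2 (Regret).** The regret is $R_T=\sum_{a\notin P^*}c_aN_a$, with $c_a=1$ for *indicator* regret and $c_a=\Delta_a$ for *gap-weighted* regret. Write $c_\Sigma=\sum_{a\notin P^*}c_a$. An algorithm is *consistent* if $\mathbb E[R_T]=o(T^\alpha)$ for every $\alpha>0$ on every separable instance.

Statements about $R_T$ hold for either criterion.

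**Definition 3 (Certification Cost).** For $p\in P^*$ and $a\neq p$, let
$$I(a,p)=\inf\big\{\mathrm{KL}(\nu_a,\nu'):\ \nu'\text{ is a law on }[0,1]^d\text{ with mean in }r(p)+C\big\}.$$
With $1/\infty=0$, define
$$J^*=\min_{p\in P^*}\sum_{a\notin P^*}\frac{c_a}{I(a,p)},\qquad H=\min_{p\in P^*}\sum_{a\notin P^*}\frac{c_a}{\Gamma(a,p)^2},\qquad \bar H=\sum_{a\notin P^*}\frac{c_a}{\max\{\Delta_a,\gamma\}^2}.$$

Lemmas 1 and 2 give $I(a,p)\ge2\Gamma(a,p)^2$ and $\Gamma(a,p)\ge\max\{\Delta_a,g_p\}$. Hence
$$J^*\le H/2,\qquad c_\Sigma\le H\le\bar H.\tag{1}$$

### 2.3 Core Challenges

- **Choosing what to certify.** Certifying every optimal action is too expensive in general. The minimizer in $J^*$ must be found with $o(\log T)$ regret, and a wrong choice must be recoverable.
- **Choosing how to certify it.** The most informative direction depends on the pair of actions and on the reward law. It need not be a row of $W$, so it must also be learned.

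## 3 Algorithm and Theory

We first express $I(a,p)$ as the growth rate of a bet. We then build PrefCert on this expression and state its guarantees.

### 3.1 A Betting Characterization of Non-Dominance

Let $v\in C^*$ be such that $f(y)=1+v^\top(r(p)-y)$ is positive on $[0,1]^d$. Under any law with mean in $r(p)+C$, the mean of $f$ is at most one. The Donsker–Varadhan inequality therefore gives $I(a,p)\ge\mathbb E_{\nu_a}\log f$. Lemma 2 proves the converse, so that
$$I(a,p)=\sup_v\ \mathbb E_{Y\sim\nu_a}\log\big(1+v^\top(r(p)-Y)\big),\tag{2}$$
where the supremum is over all such $v$. One bet per competitor is thus enough, and no union bound over directions is needed.

### 3.2 Preference-Directed Certification

PrefCert works in phases $n=n_0,2n_0,4n_0,\dots$, where $n_0$ is the least power of two with $n_0\ge\sqrt{\log T}$. It uses
$$L=\log(2KdT^2),\qquad \rho(n)=\sqrt{\frac{L}{2n}},\qquad \sigma(n)=\sqrt{\frac{\log(2Kdn^2)}{2n}}.$$
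The radius $\rho$ governs irreversible decisions, while $\sigma$ only decides when to attempt a certificate.

**Estimates.** Each action has a list of *stored* observations $Y_{a,1},Y_{a,2},\dots$, and $\hat r_m(a)$ is the mean of the first $m$. If a required observation is missing, the algorithm plays the action to obtain it. Given the current sample sizes $m_a$, set $\hat r(a)=\hat r_{m_a}(a)$. The quantities $\hat\Gamma,\hat g,\hat P,\hat c,\hat H$ are $\Gamma,g,P^*,c,H$ computed from the $K$ vectors $\hat r(a)$.

**The mean test.** Action $p$ passes the mean test with sample sizes $(m_a)$ if
$$\psi\big(\hat r_{m_p}(p)-\hat r_{m_a}(a)\big)>\rho(m_p)+\rho(m_a)\quad\text{for all }a\ne p.$$

**The betting test.** In phase $n$, let $\eta=n^{-1/3}$ and
$$f_{v,p}(y)=1+v^\top(\hat r(p)-y)-\eta\|v\|_1.$$
Let $V_p$ be the set of $v\in C^*$ such that $\|v\|_1\le1/\eta$ and $f_{v,p}\ge\eta$ on $[0,1]^d$. This set is compact, convex, and contains $0$. Define
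$$\hat I(a,p)=\max_{v\in V_p}\frac1{m_a}\sum_{s=1}^{m_a}\log f_{v,p}(Y_{a,s}),\qquad \hat D(a,p)=\max\{\hat I(a,p),\hat\Gamma(a,p)^2\}.$$
Computing $\hat I$ is a concave maximization. The betting test of an action $q$ uses *fresh* observations, which are not stored. It passes if neither of the following steps fails.

- Play $q$ for $\lceil2\eta^{-2}\log T\rceil$ rounds. Fail if the sample mean is farther than $\eta/2$ from $\hat r(q)$ in $\ell_\infty$.
- For each $a\ne q$, let $v_a$ attain $\hat I(a,q)$. Play $a$ until the product of $f_{v_a,q}$ over its fresh observations reaches $T$. Fail if this does not happen within $\ell_a=\lceil2\log T/\hat D(a,q)\rceil$ plays.

To *commit* to an action means to play it in all remaining rounds. Ties are broken by fixed rules, and execution stops after $T$ plays.

> **Algorithm 1: PrefCert**
>
> **Input:** $W$, $T$, and the regret criterion. Initialize the active set $A=[K]$.
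>
> For $n=n_0,2n_0,4n_0,\dots$:
>
> 1. Set $m_a=n$ for $a\in A$, and update the estimates.
> 2. If some action passes the mean test with sizes $(m_a)$, commit to it.
> 3. If $\min_a|\hat g_a|\ge8\sigma(n)$, call the phase *triggered* and do the following.
>    - **(a)** If this is the first triggered phase, choose $q\in\hat P$ minimizing $\sum_{a\notin\hat P}\hat c_a/\hat D(a,q)$. Commit to $q$ if it passes the betting test.
>    - **(b)** Choose $p\in\hat P$ attaining $\hat H$. Set $m'_a=\lceil20L/\hat\Gamma(a,p)^2\rceil$ for $a\ne p$ and $m'_p=\max_{a\ne p}m'_a$. Commit to $p$ if it passes the mean test with sizes $(m'_a)$.
> 4. Remove from $A$ all $a$ with $\min_{b\in A}\hat\Gamma(b,a)\le-10\rho(n)$.

The set $A$ never becomes empty, because an active maximizer of $w_1^\top\hat r(a)$ survives Step 4. In a triggered phase $\hat P\neq\emptyset$, by Lemma 1 applied to the empirical means.

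### 3.3 Theoretical Results

**Theorem 1 (Exact Regret).** *Fix any separable instance.*

*(i) Every consistent algorithm satisfies $\liminf_{T\to\infty}\mathbb E[R_T]/\log T\ge J^*$.*

*(ii) PrefCert is consistent and satisfies*
$$\lim_{T\to\infty}\frac{\mathbb E[R_T]}{\log T}=J^*=\min_{p\in P^*}\sum_{a\notin P^*}\frac{c_a}{I(a,p)}.$$

**Theorem 2 (Finite-Time Regret).** *On every instance with $P^*\ne\emptyset$, PrefCert satisfies*
$$\mathbb E[R_T]\le264\,L\sum_{a\notin P^*}\frac{c_a}{\max\{\Delta_a,\gamma\}^2}.\tag{3}$$
*On every separable instance it also satisfies, with an absolute implied constant,*
$$\mathbb E[R_T]\le121\,LH+\mathcal O\Big(\frac{c_\Sigma}{\varepsilon^2}\log\frac{Kd}{\varepsilon}\Big).\tag{4}$$

**Proof sketch.** A consistent algorithm plays some optimal $p$ a constant fraction of the time. If it plays a dominated $a$ markedly fewer than $\log T/I(a,p)$ times, it cannot exclude an instance in which $a$ dominates $p$. Since $p$ is random, we apply this argument to events instead of expected counts.

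For the upper bounds, Steps 2 and 4 keep the regret logarithmic when a certificate fails. With probability tending to one, the first phase finds a nearly cheapest action and nearly optimal bets, and the betting test passes. Failures therefore contribute $o(\log T)$. Appendix A gives the proofs.

**Corollary 1.** *Let $W=I_d$. Let $g^\dagger$ be the largest difference between the best and second-best mean on a single objective, and suppose $g^\dagger>0$. Then the expected gap-weighted regret of PrefCert is at most $264L\sum_{a:\Delta_a>0}\min\{1/\Delta_a,1/g^\dagger\}$.*

This follows from (3), since the winner $p$ of that objective has $g_p\ge g^\dagger$.

**Remark 1.** If $d\le T^3$, then $L\le7\log T$. Up to an absolute constant, (3) then implies both bounds of Ma et al. with $M$ deleted, and Corollary 1 implies the bound of Guan and Xu. For $d>T^3$ the latter bound is vacuous because of its additive term, and Theorem 3(i) below, which does not involve $d$, improves the former. For $M=d=1$, Theorem 1 gives the constant of Burnetas and Katehakis (1996).

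We next consider bounds that depend only on the cone and the gaps. The *inradius* of $C$ is
$$\omega=\max_{\|z\|_\infty\le1}\min_k w_k^\top z\in[0,1].$$
It is the radius of the largest $\ell_\infty$ ball in $C$ with center in $[-1,1]^d$. It equals one if $W$ has nonnegative entries. If $\omega=0$, all gaps vanish.

**Theorem 3 (Optimal Cone Factor).** *Let $\omega>0$.*

*(i) There is $u^\circ\in U$, depending only on $W$, such that UCB1 run on the projection along $u^\circ$ has $\mathbb E[N_a]\le8\omega^2\log T/\Delta_a^2+5$ whenever $\Delta_a>0$. Moreover, $H\le\omega^2\sum_{a\notin P^*}c_a/\Delta_a^2$ on separable instances.*

*(ii) For any $\Delta_2,\dots,\Delta_K\in(0,\omega/2]$, some separable instance with these gaps has $J^*\ge\frac{\omega^2}{4}\sum_{a\ge2}c_a/\Delta_a^2$.*

*(iii) The minimax gap-weighted regret is $\Theta(\omega\sqrt{KT})$, with absolute constants.*

Neither term of (4) can be dropped.

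**Proposition 1.** *(i) For any separable means in $[1/4,3/4]^d$, some reward laws with these means have $J^*\ge\omega^2H/89$.*

*(ii) Let $K=4$ and $W=I_2$. For every algorithm and every $T$, there is a separable instance with $\varepsilon^2=1/(704T)$, $H\le36c_\Sigma$, and $\mathbb E[R_T]\ge c_\Sigma/(5632\,\varepsilon^2)>0$.*

Theorem 3 and Proposition 1 are proved in Appendix B.

## 4 Examples

This section compares the guarantees on two explicit families. The comparisons are analytical, and we report no simulations.

### 4.1 An Isolated Compromise

**Setup.** Let $W=I_2$ and $0<\delta\le0.1$. Take independent Bernoulli coordinates with means
$$r(1)=(\tfrac34,\tfrac14),\quad r(2)=(\tfrac14,\tfrac34),\quad r(3)=r(1)-\delta\mathbf 1,\quad r(4)=r(2)-\delta\mathbf 1,\quad r(5)=(0.45,0.45).$$

**Results.** Here $\Delta_3=\Delta_4=g^\dagger=\delta$, so the gap-weighted bounds of Ma et al. and of Guan and Xu have order $\log T/\delta$. Since $\gamma=g_5=0.2$, bound (3) is $\mathcal O(\delta\log T)$.

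No fixed scalarization matches this. Every $u\in U$ is maximized by action 1 or 2, and each of these has a dominated neighbor at KL divergence $\mathcal O(\delta^2)$. A consistent single-objective algorithm run along $u$ therefore pays $\Omega(\log T/\delta)$ asymptotically (Burnetas and Katehakis, 1996).

Now replace action 5 by two actions with means $(0.45+\delta,0.45)$ and $(0.45,0.45+\delta)$. Then $\gamma=\delta$ and $\bar H=2/\delta$, while $H\le50\delta$. Thus Theorem 1 and (4) also improve on (3) by an unbounded factor.

### 4.2 Many Independent Objectives

**Setup.** Let $W=I_d$, $K=2$, and $0<\delta\le1/(2d)$. All coordinates are independent Bernoulli variables, with mean $1/2$ for action 1 and $1/2-\delta$ for action 2.

**Results.** We have $I(2,1)\le\mathrm{KL}(\nu_2,\nu_1)\le4d\delta^2$. Taking $v=\delta\mathbf 1$ in (2) and using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
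$$I(2,1)\ge d\delta^2-d\delta^2/4-d^2\delta^4\ge d\delta^2/2.$$
Since $M=d$, the optimal indicator regret has order $\log T/(M\delta^2)$. The bound of Ma et al. is larger by a factor of order $M^2$.

## 5 Related Works

**Multi-objective bandits.** Drugan and Nowé (2013) introduced Pareto regret, and Xu and Klabjan (2023) controlled a version of it through a single objective. The closest works are Ma et al. (2026), whose model we study, and Guan and Xu (2026), from whom we take the idea of committing to the first certified action. Their certificates use a single objective. Ours use a separate direction for each competitor and are selected by cost. Elahi et al. (2026) study Bayesian versions of both regret criteria. Xu (2026) studies balanced sampling of the Pareto set under the orthant version of the margin $\varepsilon$. We are not aware of an earlier determination of the exact regret constant, even for the standard Pareto order.

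**Pareto set identification.** Our margins and elimination step follow Auer et al. (2016). For the orthant, Kone et al. (2023) show that gaps truncated from below at $\gamma$ govern the sample complexity of finding one optimal action. Bound (3) is the regret counterpart of that result for cones, whereas Theorem 1 and (4) go further by exploiting that optimal actions are free. Other cone-dependent constants appear in the identification bounds of Ararat and Tekin (2023); see also Karagözlü et al. (2024).

**Asymptotically optimal exploration.** Our lower bound uses the change of measure of Lai and Robbins (1985). The general result of Combes et al. (2017) assumes a unique optimal action and does not apply here. Optimization over correct answers appears in pure exploration in Degenne and Koolen (2019). PrefCert borrows the explore-then-verify design of Karnin (2016), and the short warm-up with a recovery procedure of Lattimore and Szepesvári (2017). Its bets rest on the scalar duality of Honda and Takemura (2010) and on testing by betting (Waudby-Smith and Ramdas, 2024).

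## 6 Conclusion

We show that the optimal regret of a separable PDMOB instance is $(J^*+o(1))\log T$, and that the squared inradius replaces $M$ in gap-based bounds. This answers the question of Ma et al. (2026). PrefCert needs to know the horizon and the criterion, and its finite-time constants are not optimized. Since its first phase has length about $\sqrt{\log T}$ per action, our analysis reaches the exact constant only at very large horizons. An anytime algorithm with the same constant, and the optimal second-order term, remain open.

# Appendix

## A Proof of Theorems 1 and 2

We establish five lemmas, then prove Theorem 2 and the two parts of Theorem 1.

### A.1 Auxiliary Lemmas

**Lemma 1 (Margin Geometry).**

*(i) The function $\psi$ is subadditive and 1-Lipschitz in $\ell_\infty$. We have $\psi(z)\le0$ if and only if $Wz\le0$, and then $\psi(z)=\max_kw_k^\top z$. In particular, $P^*=\{p:g_p>0\}$.*

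*(ii) For all $a,b$, $\Gamma(a,b)\ge\Delta_a-\Delta_b$. For each $a$ there is $a^\star$ with $\Gamma(a^\star,a)=-\Delta_a$ and $\Delta_{a^\star}=0$.*

*(iii) Separability is equivalent to $\varepsilon>0$. Under it, for $a\notin P^*$, $\Delta_a$ is the maximum of $\min_kw_k^\top(r(p)-r(a))$ over the optimal $p$ that dominate $a$.*

*Proof.* (i) The first claim holds because $\psi$ is a maximum of linear forms of unit $\ell_1$ norm. Since $w_k\in U$, we have $\psi(z)\ge\max_kw_k^\top z$. Any $u=W^\top\alpha\in U$ with $\alpha\geq 0$ has $\sum_k\alpha_k\ge\|u\|_1=1$. So if $Wz\le0$, then $u^\top z\le\max_kw_k^\top z$.

(ii) Since $\Gamma(a,a)=0$, we have $-\Delta_a=\min_{b\in[K]}\Gamma(b,a)$. Let $a^\star$ attain this minimum. By subadditivity,
$$-\Delta_b\le\Gamma(a^\star,b)\le\Gamma(a,b)+\Gamma(a^\star,a)=\Gamma(a,b)-\Delta_a.$$
Applying the resulting inequality to the pair $(a^\star,a)$ gives $\Delta_{a^\star}=0$.

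(iii) Separability gives $g_a<0$ for $a\notin P^*$, so $\varepsilon>0$. Conversely, let $\varepsilon>0$ and $a\notin P^*$. Then $\Delta_a>0$ and $a^\star\in P^*$. By (i), $\min_kw_k^\top(r(b)-r(a))=-\Gamma(b,a)$ for each dominator $b$ of $a$. This is at most $\Delta_a$, with equality at $b=a^\star$. ∎

The next lemma uses the following duality (Honda and Takemura, 2010; see also Garivier et al., 2022). For a law $F$ on $[0,1]$ and $m\in(0,1)$,
$$\inf\{\mathrm{KL}(F,G):G\text{ on }[0,1]\text{ has mean}>m\}=\max_{\theta\in[0,1]}\mathbb E_{X\sim F}\log\Big(1+\theta\,\frac{m-X}{1-m}\Big).\tag{5}$$

**Lemma 2 (Nearly Optimal Bets).** *Let $p\in P^*$ and $a\ne p$. Then $I(a,p)\ge2\Gamma(a,p)^2$. For every $0<\kappa<I(a,p)$ there are $v\in C^*$ and $s>0$ such that*
$$f(y)=1+v^\top(r(p)-y)-s\|v\|_1$$
*is positive on $[0,1]^d$ and $\mathbb E_{\nu_a}\log f>\kappa$.*

*Proof.* For $u\in U$, the map $S_u(y)=u^\top y-\sum_i\min\{u_i,0\}$ sends the cube onto $[0,1]$. Let $u$ attain $\Gamma(a,p)$, and let $\nu'$ have mean in $r(p)+C$. Then $\mathbb E_{\nu'}S_u-\mathbb E_{\nu_a}S_u\ge\Gamma(a,p)$, and Pinsker's inequality gives the first claim.

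For the second, fix $\kappa<\kappa'<I(a,p)$. Let $\mathcal M$ be the set of means of laws $\nu'$ on the cube with $\mathrm{KL}(\nu_a,\nu')\le\kappa'$. It is convex and compact, because KL is convex and weakly lower semicontinuous. It is also disjoint from $r(p)+C$. Strict separation and Farkas' lemma yield $u\in U$ and $m$ with
$$\max_{x\in\mathcal M}S_u(x)<m<S_u(r(p)).$$
In particular, $m\in(0,1)$.

Let $F$ be the law of $S_u$ under $\nu_a$, and let $G$ on $[0,1]$ have mean above $m$. Write $G=hF+G_\perp$ with $G_\perp$ singular to $F$. The map $S_u$ identifies $[0,1]$ with a segment joining a minimizer and a maximizer of $S_u$ in the cube. Let $\nu'$ be $(h\circ S_u)\nu_a$ plus the copy of $G_\perp$ on this segment. Then $S_u$ has law $G$ under $\nu'$, so the mean of $\nu'$ is outside $\mathcal M$. Hence
$$\mathrm{KL}(F,G)=-\mathbb E_F\log h=\mathrm{KL}(\nu_a,\nu')>\kappa'.$$

By (5), some $\theta\in[0,1]$ gives a dual value of at least $\kappa'$. Choose $t\in(\kappa/\kappa',1)$. By concavity, $t\theta$ gives a value above $\kappa$, and the argument of the logarithm is at least $1-t>0$. Take $v=t\theta u/(1-m)$ and $s=S_u(r(p))-m$. ∎

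Give each action two independent infinite i.i.d. streams, one stored and one fresh. For the stored streams define
$$\mathcal E=\{\|\hat r_m(a)-r(a)\|_\infty\le\rho(m)\ \text{for all }a\text{ and }m\le T\},$$
$$\mathcal A_n=\{\|\hat r_n(a)-r(a)\|_\infty\le\sigma(n)\ \text{for all }a\}.$$
Hoeffding's inequality gives $\Pr(\mathcal E^c)\le1/T$ and $\Pr(\mathcal A_n^c)\le n^{-2}$. Below, a claim that the algorithm removes an action or commits is understood to apply unless the horizon ends first.

**Lemma 3 (Elimination and the Mean Test).** *Suppose $P^*\ne\emptyset$. On $\mathcal E$:*

*(i) Only optimal actions pass the mean test. An action $p$ passes if $\rho(m_a)$ and $\rho(m_p)$ are below $\Gamma(a,p)/4$ for all $a\ne p$.*

*(ii) Every removed action satisfies $\rho(m_a)\le\Delta_a/8$.*

*(iii) At all times, $m_a\le144L/\max\{\Delta_a,\gamma\}^2$.*

*Proof.* The test statistic is within $\rho(m_a)+\rho(m_p)$ of $\Gamma(a,p)$, which gives (i). If $a$ is removed in phase $n$, some $b$ has $\Gamma(b,a)\le-8\rho(n)$. This gives (ii), and shows that actions with zero gap stay active.

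For (iii), consider phase $n$. If $\rho(n)\le\Delta_a/12$ and $a$ is active, then $\hat\Gamma(a^\star,a)\le-10\rho(n)$, so $a$ is not active in any later phase. If $\rho(n)\le\gamma/8$, take $p$ with $g_p=\gamma$. Since $\Gamma(b,p)\ge\max\{\Delta_b,\gamma\}$ for $b\ne p$, parts (i) and (ii) show that $p$ passes in Step 2.

Thus, if $a$ is active in a phase $n>n_0$, then $\rho(n/2)>\max\{\Delta_a,\gamma\}/12$, which is the stated bound. The first phase is covered by $n_0\le L$. ∎

**Lemma 4 (Validity of Betting).** *Let $\mathcal B$ be the event that a non-optimal action passes the betting test. Then $\Pr(\mathcal B)\le1/T$.*

*Proof.* The test runs at most once. Condition on the history at its start, and suppose that $b\ne q$ dominates $q$.

If $\|r(q)-\hat r(q)\|_\infty>\eta$, passing requires the fresh mean of $q$ to deviate by more than $\eta/2$ in a fixed coordinate and direction. By Hoeffding's inequality this has probability at most $1/T$.

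Otherwise, since $v_b^\top r(b)\ge v_b^\top r(q)$,
$$\mathbb E_{\nu_b}f_{v_b,q}\le1+v_b^\top(\hat r(q)-r(q))-\eta\|v_b\|_1\le1.$$
The product for $b$ is then a nonnegative supermartingale starting at one. By Ville's inequality it reaches $T$ with probability at most $1/T$. ∎

**Lemma 5 (Triggered Phases).** *Suppose $P^*\neq\emptyset$. In any phase $n$, Step 3 plays each action at most $2nL$ times before committing or ending. On $\mathcal E\cap\mathcal A_n$:*

*(i) If $\sigma(n)\le\varepsilon/12$, the condition in Step 3 holds.*

*(ii) If the phase is triggered, the algorithm commits in it, and the tests in Step 3 incur regret at most $117LH$.*

*Proof.* In a triggered phase, $1\ge\hat\Gamma(a,p)^2\ge64\sigma(n)^2\ge32/n$ for $p\in\hat P$ and $a\ne p$. Hence each of $m'_a$, $\ell_a$ and $\lceil2\eta^{-2}\log T\rceil$ is at most $nL$. This proves the first claim.

Now assume $\mathcal E\cap\mathcal A_n$ and write $\sigma=\sigma(n)$. Active actions have estimation error at most $\sigma$, and a removed action $a$ has error at most $\Delta_a/8$. By Lemma 1(ii),
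$$|\hat\Gamma(b,a)-\Gamma(b,a)|\le2\sigma+\frac{\Delta_a+\Delta_b}8\le2\sigma+\frac{\Gamma(b,a)+2\Delta_a}8.\tag{6}$$
The resulting upper and lower bounds on $\hat\Gamma(b,a)$ both increase with $\Gamma(b,a)$. Minimizing over $b\ne a$ and using $g_a+2\Delta_a=|g_a|$ gives
$$|\hat g_a-g_a|\le2\sigma+|g_a|/8.\tag{7}$$
If $|g_a|\ge12\sigma$, then $|\hat g_a|\ge8\sigma$, which proves (i).

For (ii), let $x$ be any $g_a$, or any $\Gamma(a,p)$ with $p\in P^*$ and $a\neq p$, and let $\hat x$ be its estimate. We claim that
$$|\hat x-x|\le|\hat x|/4+|x|/8\quad\text{and}\quad\hat x\ne0,$$
which forces $\hat x/x\in[2/3,3/2]$. For $x=g_a$ the claim follows from (7) and the trigger, and it gives $\hat P=P^*$. For $x=\Gamma(a,p)$ it then follows from (6), since $\Delta_p=0$ and $\hat x\ge\hat g_p\ge8\sigma$. Consequently,
$$c_a\le\tfrac32\hat c_a,\qquad\hat H\le(\tfrac32)^3H.$$

In Step 3(b), both radii for the pair $(a,p)$ are at most $\hat\Gamma(a,p)/\sqrt{40}<\Gamma(a,p)/4$. The test therefore passes if it is reached.

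Finally, $m'_a\le21L/\hat\Gamma(a,p)^2$ and $\ell_a\le L/\hat D(a,q)+1$. The choice of $q$ gives $\sum_{a\notin P^*}\hat c_a/\hat D(a,q)\le\hat H$, and also $\sum_{a\notin P^*}\hat c_a\le\hat H$. The two tests thus cost at most $\frac32\cdot23L\hat H\le117LH$. ∎

### A.2 Main Proof

**Proof of Theorem 2.**

**Step 1: A pathwise bound.** Let $\bar m_a$ be the final value of $m_a$, and put
$$Z=T\,\mathbb I(\mathcal E^c)+T\,\mathbb I(\mathcal B)+\sum_{n=n_0,2n_0,\dots}2nL\,\mathbb I(\mathcal A_n^c).$$
Then $\mathbb E[Z]\le2+4L/n_0\le3L$, since $n_0\ge2$ and $L\ge2$.

On $\mathcal E\cap\mathcal B^c$, every commitment is to an optimal action. On $\mathcal E$, at most one triggered phase satisfies $\mathcal A_n$, by Lemma 5(ii). The tests in all other triggered phases are covered by $Z$. Therefore
$$R_T\le\mathbb I(\mathcal E)\sum_{a\notin P^*}c_a\bar m_a+117LH+c_\Sigma Z.\tag{8}$$

**Step 2: Proof of (3).** Lemma 3(iii) and (1) turn (8) into
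$$R_T\le261L\bar H+c_\Sigma Z.\tag{9}$$
Taking expectations gives (3).

**Step 3: Proof of (4).** The radius $\sigma(n)$ decreases along the phases. Let $n_1$ be the first phase with $\sigma(n_1)\le\varepsilon/12$, so that
$$n_1\le n_0+\mathcal O\big(\varepsilon^{-2}\log(Kd/\varepsilon)\big).$$
On $\mathcal E$, Lemma 5 shows that a phase $n\ge n_1$ is followed by another only if $\mathcal A_n$ fails. Summing over phases,
$$\mathbb E[\mathbb I(\mathcal E)\bar m_a]\le n_1+\sum_{n=n_1,2n_1,\dots}n\Pr(\mathcal A_n^c)\le n_1+1.$$
Insert this in (8), and use $n_0+1\le L$ and $c_\Sigma\le H$. ∎

**Proof of Theorem 1(i).** Fix $\xi\in(0,1)$, $p\in P^*$, and $a\notin P^*$ with $I(a,p)<\infty$.

**Step 1: A separable alternative.** Choose a law $\tilde\nu$ with mean $x\in r(p)+C$ and $\mathrm{KL}(\nu_a,\tilde\nu)\le I(a,p)+\xi/2$. Let $z=r(a^\star)-r(a)$, so that $Wz>0$ entrywise.

If $x_i\in\{0,1\}$, coordinate $i$ is constant under $\tilde\nu$. Since $\nu_a\ll\tilde\nu$, we then have $r_i(a)=x_i$. It follows that $x+tz\in[0,1]^d$ for small $t>0$. The set
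$$\{y\in[0,1]^d:W(y-r(p))>0\}$$
is therefore nonempty. It is relatively open in the cube, so it has positive volume.

For $y$ in this set, let $\nu'=e^{-\xi/2}\tilde\nu+(1-e^{-\xi/2})\delta_y$, with mean $r'$. Then
$$\mathrm{KL}(\nu_a,\nu')\le I(a,p)+\xi,\qquad W(r'-r(p))>0.$$
Choose $y$ outside finitely many hyperplanes so that $w_k^\top r'\ne w_k^\top r(b)$ for all $k$ and all $b\ne a$.

Replace $\nu_a$ by $\nu'$, and mark the new instance by primes. By Lemma 1(i), all margins between $a$ and another action are nonzero. Hence $g'_a\ne0$, and $g'_b\ne0$ for $b\in P^*$. Every remaining action keeps its strict dominator in $P^*$. The new instance is thus separable, and $p$ is not optimal in it.

**Step 2: Change of measure.** Let $n_T=\lfloor(1-\xi)\log T/(I(a,p)+\xi)\rfloor$ and
$$E_{a,p}=\{N_p\ge T/(2K),\ N_a\le n_T\}.$$
Consistency and Markov's inequality give $\Pr'(E_{a,p})=o(T^{-1+\xi/2})$. Let $\Lambda_n$ be the sum of $\log(d\nu_a/d\nu')$ over the first $n$ observations of $a$. Then
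$$\Pr(E_{a,p})\le T^{1-\xi/2}\,{\Pr}'(E_{a,p})+\Pr\Big(\max_{n\le n_T}\Lambda_n>(1-\xi/2)\log T\Big).$$
By the strong law, $\max_{n\le n_T}\Lambda_n/n_T\to\mathrm{KL}(\nu_a,\nu')\le I(a,p)+\xi$ almost surely. Both terms therefore tend to zero.

**Step 3: Combining the pairs.** By consistency, with probability tending to one some $p\in P^*$ has $N_p\ge T/(2K)$. With probability tending to one, none of the finitely many events $E_{a,p}$ occurs. When both hold,
$$R_T\ge(1-\xi)\log T\ \min_{p\in P^*}\sum_{a\notin P^*}\frac{c_a}{I(a,p)+\xi},$$
where pairs with $I(a,p)=\infty$ contribute zero. Take expectations, let $T\to\infty$, and then let $\xi\to0$. ∎

**Proof of Theorem 1(ii).** Consistency follows from (3), so only the upper bound remains. Fix the instance and $\xi\in(0,1/4)$, and let $T\to\infty$. All estimates below refer to phase $n_0$, and $n_0\to\infty$.

For large $T$ we have $2\rho(n_0)>1$, so Step 2 of the algorithm does not commit. The tests in this phase take $o(T)$ rounds by Lemma 5. Put $B=\log(2/\eta)=\mathcal O(\log\log T)$, so that $|\log f_{v,p}|\le B$ on the cube for all $v\in V_p$.

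**Step 1: The chosen action is nearly cheapest.** Fix $p\in P^*$, $a\ne p$ and $0<\kappa<I(a,p)$, and take $v,s,f$ from Lemma 2. With probability tending to one, $\|\hat r(p)-r(p)\|_\infty+\eta\le s$. Then $f_{v,p}\ge f$, and $v\in V_p$ for large $T$. The law of large numbers gives
$$\Pr\big(\hat I(a,p)>\kappa\big)\to1.\tag{10}$$
The empirical margins converge in probability to the true ones, and $\varepsilon>0$. So with probability tending to one, $\mathcal A_{n_0}$ holds, the phase is triggered, $\hat P=P^*$, and
$$c_a\le(1+\xi)\hat c_a\ \ (a\notin P^*),\qquad\sum_{a\notin P^*}\frac{\hat c_a}{\hat D(a,q)}\le J^*+\xi.\tag{11}$$
The last inequality compares $q$ with a minimizer in $J^*$ and uses (10).

**Step 2: The chosen bets generalize.** Apply (10) with $\kappa=\frac32\Gamma(a,p)^2$ to all pairs. With probability tending to one,
$$\hat D(a,q)=\hat I(a,q)\ge\varepsilon^2\quad\text{for all }a\ne q.$$

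Every superlevel set of $\log f_{v,p}$ is the intersection of the cube with a half-space. Integrating over levels in $[-B,B]$, the empirical and true means of $\log f_{v,p}$ differ by at most
$$2B\sup_{\text{half-spaces }Q}|\hat\nu_a(Q)-\nu_a(Q)|,$$
where $\hat\nu_a$ is the empirical law. This holds simultaneously for all $p$ and $v\in V_p$. Half-spaces have VC dimension $d+1$, so the supremum is $\mathcal O(\sqrt{d\log n_0/n_0})$ with probability tending to one (Vapnik and Chervonenkis, 1971). Since $B=\mathcal O(\log n_0)$, with probability tending to one
$$\mu_a:=\mathbb E_{Y\sim\nu_a}\log f_{v_a,q}(Y)\ge(1-\xi)\hat D(a,q)\quad\text{for all }a\ne q.\tag{12}$$

Let $\mathcal G$ be the event that the conclusions of Steps 1 and 2 hold. It depends only on stored observations, and $\Pr(\mathcal G)\to1$.

**Step 3: The test passes at the optimal cost.** Condition on stored observations in $\mathcal G$. For large $T$, $\|\hat r(q)-r(q)\|_\infty\le\sigma(n_0)\le\eta/4$. By Hoeffding's inequality, the first step of the betting test fails with probability at most $2dT^{-1/4}$.

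For $a\ne q$, the sum of $\log f_{v_a,q}$ over $\ell_a$ fresh observations has mean at least $\frac32\log T$, by (12). Its variance is at most $\ell_aB^2$. By Chebyshev's inequality, the test for $a$ fails with probability at most
$$\frac{4\ell_aB^2}{\log^2T}\le\frac{4(2\varepsilon^{-2}\log T+1)B^2}{\log^2T}\to0.$$
Hence the event $\mathcal F$ that $\mathcal G$ holds and the betting test passes satisfies $\Pr(\mathcal F)\to1$.

The logarithm of the product for $a$ is at most $\log T+B$ when its test stops. By Wald's identity, the conditional expected number of fresh plays of $a$ is at most $(\log T+B)/\mu_a$. Since $q$ is optimal, (11) and (12) give
$$\mathbb E[R_T\mathbb I(\mathcal F)]\le n_0c_\Sigma+\frac{1+\xi}{1-\xi}(J^*+\xi)(\log T+B).$$

**Step 4: Failures are negligible.** By (9),
$$\mathbb E[R_T\mathbb I(\mathcal F^c)]\le261L\bar H\Pr(\mathcal F^c)+c_\Sigma(2+4L/n_0)=o(\log T).$$
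Add the last two bounds, divide by $\log T$, let $T\to\infty$, and then let $\xi\to0$. ∎

## B Proof of Theorem 3 and Proposition 1

Let $z^\circ$ attain the maximum defining $\omega$. We use the standard bound $\mathrm{KL}(\mathrm{Ber}(x),\mathrm{Ber}(y))\le(x-y)^2/(y(1-y))$.

**Proof of Theorem 3.** (i) By the minimax theorem, $\omega=\min_\alpha\|W^\top\alpha\|_1$ over probability vectors $\alpha$. For a minimizer $\alpha$, put $u^\circ=W^\top\alpha/\omega\in U$. Lemma 1 gives $w_k^\top(r(a^\star)-r(a))\ge\Delta_a$ for all $k$. So in the bandit with rewards $S_{u^\circ}(Y)\in[0,1]$, action $a$ has gap at least $\Delta_a/\omega$.

UCB1 plays an action with scalar gap $\delta$ at most $8\log T/\delta^2+1+\pi^2/3$ times in expectation (Auer et al., 2002a), which gives the first claim. On a separable instance, a best scalar action $p$ has $\Delta_p=0$ and is therefore optimal. It satisfies $\Gamma(a,p)\ge\Delta_a/\omega$, which gives the second claim.

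(ii) Embed a Bernoulli bandit by mapping a reward $X$ to $\frac12\mathbf 1+(X-\frac12)z^\circ\in[0,1]^d$. This map is injective, and each preference gap equals $\omega$ times the Bernoulli gap. Give action 1 the Bernoulli mean $1/2$, and give action $a\geq2$ the mean $1/2-\Delta_a/\omega$. The instance is separable, $P^*=\{1\}$, and
$$I(a,1)\le\mathrm{KL}(\nu_a,\nu_1)\le4\Delta_a^2/\omega^2.$$

(iii) For $T\ge K\ge2$, the minimax regret of $[0,1]$-valued bandits is $\Theta(\sqrt{KT})$, and the lower bound holds for Bernoulli rewards (Auer et al., 2002b; Audibert and Bubeck, 2009). The projection in (i) transfers the upper bound, and the embedding in (ii) transfers the lower bound, each with a factor $\omega$. ∎

**Proof of Proposition 1.** (i) We may assume $\omega>0$. Let $\nu_a$ be uniform on the two points $r(a)\pm z^\circ/4$. Fix $p\in P^*$ and $a\ne p$, and let $t=\Gamma(a,p)/\omega$. Then $r(a)+tz^\circ\in r(p)+C$.

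If $t\le1/8$, give the two points weights $\frac12\pm2t$. This shifts the mean by $tz^\circ$, so $I(a,p)\le-\frac12\log(1-16t^2)\le11t^2$.

If $t>1/8$, use the law $\frac14\nu_a+\frac34\delta_y$ with $y=(4r(p)-r(a))/3\in[0,1]^d$. Its mean is $r(p)$, so $I(a,p)\le\log4\le89t^2$. In both cases $I(a,p)\le89\,\Gamma(a,p)^2/\omega^2$, which proves (i).

(ii) Let $\delta=(704T)^{-1/2}$. Take independent Bernoulli coordinates with the four mean vectors $x+\delta e_i$, where $x\in\{(\frac13,\frac23),(\frac23,\frac13)\}$ and $i\in\{1,2\}$. Some action $a$ has $\mathbb E[N_a]\ge T/4$. Change its mean from $x+\delta e_i$ to $x-\delta e_i$.

In the new instance, $a$ is the only dominated action and $\varepsilon=\Delta_a=\delta$. An action $p$ from the other pair has $\Gamma(a,p)\ge1/6$, so $H\le36c_a$. The KL divergence between the two laws of the history is at most $22T\delta^2$. By Pinsker's inequality, their total variation distance is at most $1/8$. Hence $\mathbb E[N_a]\ge T/8=1/(5632\,\varepsilon^2)$ in the new instance. ∎
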